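\documentclass[a4paper,12pt]{article}
\usepackage[total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{axiom}{Axiom}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bX}{\mathbf X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}

\title{Stochastic Choice and Multiplicative Attention with Limited Data on Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Basu Mallik, Bhattacharya and Bhowmik (2026) characterize the Multiplicative Attention Rule when attention is independent across attributes and choice is observed under every attribute set. We extend the characterization to any family of observed attribute sets and to dependent attention, for each given attention distribution that meets a separation condition. The condition always holds in their setting, and holds for almost every distribution otherwise. When no attribute is observed, three parameter-free axioms on menu data characterize the independent rule and identify the number of attributes and their attention probabilities. This result needs a finite set of at least three alternatives and positive choice probabilities, and covers rankings in which no two attributes give an alternative the same non-trivial lower contour set. Finally, for $m$ attributes with independent attention probabilities in $(1/2,1)$, we determine exactly when the rule has axioms that each involve a bounded number of menus. One attribute set suffices for this whole class if and only if $m\le3$. The least number that suffices is $(2+o(1))m/\log_2m$.
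\end{abstract}

\newpage
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A decision maker (DM) often compares alternatives on several attributes and overlooks some of them. The Multiplicative Attention Rule (MAR) of \citet{BBB}, henceforth BBB, describes such a DM. She chooses an alternative with the probability that she attends to exactly the attributes on which it ranks first, discounted for the size of the menu. Theorem 1 of BBB characterizes the rule by seven axioms. Six of them concern choice under a single attribute, and the seventh multiplies probabilities across attributes. The theorem therefore relies on the analyst being able to isolate each attribute, and on attention being independent. In this paper we ask what can be said without these two requirements.

Two situations from consumer choice show why the question matters.
\begin{enumerate}
\item A booking website can hide a few features of its hotels, but it never displays only one. A supermarket may not even know which features its customers look at.
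\item A laptop buyer who thinks about weight is likely to think about battery life as well. BBB name such dependence as a topic for future work.
\end{enumerate}

We call the family of attribute sets under which choice is observed the \emph{design}. Variation in the menu can make up for a poor design, as the following example shows.

\begin{example}\label{eg}\rm
Let the alternatives be $x,y,z$, and let nothing be known about the attributes. Each alternative is chosen with probability $1/2$ when offered alone. In each of the pairs $(x,y)$, $(x,z)$ and $(y,z)$ the probabilities are $(1/6,1/4)$. In $(x,y,z)$ they are $(1/12,1/48,1/8)$. The remaining probability goes to a default option.

The product of the probabilities in a menu depends only on its size: it is $\Pi_1=1/2$, $\Pi_2=1/24$ or $\Pi_3=1/4608$. Under MAR with $m$ attributes, an alternative that ranks first on none of them gets $\Pi_2/\Pi_1=1/12$ in a pair and $(\Pi_3/\Pi_1)^{1/2}=1/48$ in a triple, and the ratio of these numbers is $2^m$. Hence $m=2$. The construction in Section \ref{secL} goes on to recover the attention probabilities $2/3$ and $3/4$, with the rankings $x\succ y\succ z$ and $z\succ y\succ x$.
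\end{example}

Our first result (Theorem \ref{thm1}) characterizes MAR on an arbitrary design, for any given distribution of attention that is \emph{separating}. This means that choice probabilities reveal the attributes on which an alternative ranks first, up to interchangeable attributes. Almost every distribution is separating, whatever the design. On the design of BBB every distribution is separating and can be computed from the data. We thus recover a characterization of their class and extend it to dependent attention (Corollary \ref{cor}).

Our second result (Theorem \ref{thm2}) dispenses with data on attributes altogether. It concerns positive choice probabilities on a finite set of $N\ge3$ alternatives. Three axioms with no unknown parameters characterize MAR with independent attention and \emph{distinctive} rankings, meaning that no two attributes place an alternative above the same non-empty set of rivals. The number of attributes and their attention probabilities are identified. With $m$ attributes, the restriction excludes at most a fraction $m(m-1)/N$ of ranking profiles.

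Our last two results show how far the design can be reduced. They assume independent attention with probabilities in $(1/2,1)$. Theorem \ref{thm3} states that a class of such rules has axioms involving a bounded number of menus at a time if and only if it avoids an explicit coincidence among attention odds, which we call \emph{resonance}. Theorem \ref{thm4} applies this to the whole class. BBB use $2^m-1$ attribute sets, including all $m$ singletons. The least number that allows such axioms is one for $m\le3$, and $(2+o(1))m/\log_2m$ as $m$ grows.

Apart from BBB, the paper is related to work on random attention. \citet{MM14} study independent attention to alternatives. \citet{Aguiar} allows dependence in that setting and recovers the distribution by M\"obius inversion, a device we also use in Corollary \ref{cor}. \citet{GNP} derive unobserved attributes from stochastic choice, for a rule of the Luce type and under a richness assumption.

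Our tools come from random utility theory. \citet{Falmagne} showed that the inequalities of \citet{BM} characterize random utility, and we use the network-flow proof of \citet{Fiorini}. What Lemma \ref{lem} adds is that, for $r$ equally weighted rankings, the inequalities of order at most $r$ suffice. This order is sharp. \citet{Turansick} uses the same network to study uniqueness. Another closely related paper is \citet{MM18}, which characterizes random utility with two rankings. There too, the value of a choice probability generically reveals which rankings select the alternative.

The question of whether a theory can be tested on boundedly many observations at a time goes back to \citet{SS}; see \citet{CES} for its role in revealed preference. The constant in Theorem \ref{thm4} comes from the classical solution of a coin-weighing problem, stated in Section \ref{secD}. Our contribution there is the reduction to that problem.

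Section \ref{secM} sets out the model. Section \ref{secA} treats arbitrary designs and dependent attention, Section \ref{secL} unobserved attributes, and Section \ref{secT} testability. Section \ref{secC} concludes. The Appendix shows that the axioms cannot be weakened in certain natural ways.

\section{Model}\label{secM}

Let $\bX$ be a set of at least two alternatives, possibly infinite. A \emph{menu} is a finite non-empty subset of $\bX$. Let $\bA$ be a set of $m\ge1$ attributes. A \emph{design} $\cD$ is a family of non-empty subsets of $\bA$ whose union is $\bA$. It is \emph{complete} if it contains every non-empty subset. The \emph{pattern} of an attribute is the family of sets in $\cD$ that contain it. We write $S\cup y$ and $S\setminus y$ for $S\cup\{y\}$ and $S\setminus\{y\}$.

\begin{definition}[Stochastic Choice Rule (SCR)]
An SCR on $\cD$ gives a number $p(x,S,A)\ge0$ for each menu $S$, $x\in S$ and $A\in\cD$, with $\sum_{x\in S}p(x,S,A)\le1$. We write $p(x,S)$ for the vector $(p(x,S,A))_{A\in\cD}$.
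\end{definition}

A \emph{profile} $\succ$ assigns a linear order $\succ_a$ on $\bX$ to each attribute $a$. Let $\bA_x(S)$ be the set of attributes on which $x$ ranks first in $S$. We call $x$ a \emph{winner} in $S$ if this set is non-empty, and a \emph{loser} otherwise.

An \emph{attention law} is a probability distribution $\mu$ on the subsets $R$ of $\bA$ such that $\gamma(a):=\mu\{R:a\in R\}>1/2$ for all $a$. Here $R$ is the set of attributes that the DM attends to. For $n\ge2$, $B\subseteq\bA$ and $A\in\cD$, put
\[
F_n(B,A)=\frac{\mu\{R:R\cap A=B\cap A\}}{(n-1)^{|A\setminus B|}},\qquad F_n(B)=(F_n(B,A))_{A\in\cD}.
\]
The vector $F_n(\bA)$ does not depend on $n$, and we also denote it by $F_1(\bA)$.

\section{The Multiplicative Attention Rule on a Design}\label{secA}

\begin{definition}[$\mu$-MAR]
An SCR $p$ is a $\mu$-MAR if there is a profile such that $p(x,S)=F_{|S|}(\bA_x(S))$ for all menus $S$ and $x\in S$. If attention is independent across attributes under $\mu$, we also call it a $\gamma$-MAR.
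\end{definition}

The formula always defines an SCR. Indeed, for $n=|S|\ge2$ the non-empty sets among the $\bA_x(S)\cap A$ are distinct. At most $n-1$ of the sets are empty, and each of these contributes at most $\mu\{R:R\cap A=\emptyset\}/(n-1)$. On the complete design, the $\gamma$-MARs are exactly the rules in Theorem 1 of BBB.

We call $\gamma$ \emph{interior} if $\gamma\in(1/2,1)^{\bA}$. Its \emph{odds} are $\omega(a)=\gamma(a)/(1-\gamma(a))>1$. For independent attention with interior $\gamma$ and $n\ge2$,
\begin{equation}\label{prod}
F_n(B,A)=F_n(\emptyset,A)\prod_{a\in B\cap A}\big[(n-1)\omega(a)\big],\qquad
F_n(\emptyset,A)=\prod_{a\in A}\frac{1-\gamma(a)}{n-1}.
\end{equation}
We call $F_n(\emptyset)$ the \emph{floor}. By \eqref{prod}, losers are at the floor. Winners are weakly above it in every coordinate and strictly above it in some coordinate.

For a general law, two attributes are \emph{twins} if exchanging them leaves every function $F_n$ unchanged. This is an equivalence relation, and we call its classes \emph{types}. The vector $F_n(B)$ depends on $B$ only through its \emph{counts} $|B\cap t|$, one for each type $t$. In the case of \eqref{prod}, twins are the attributes with the same pattern and the same odds.

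\begin{definition}[Separation]
A law $\mu$ is separating on $\cD$ if, for every $n\ge2$, $F_n(B)=F_n(B')$ implies that $B$ and $B'$ have the same counts.
\end{definition}

\begin{proposition}\label{sep}
\emph{(i)} If $\cD$ contains all singletons, every law is separating and all types are singletons.
\emph{(ii)} On any design, the same holds for Lebesgue-almost every law, and for independent attention with almost every $\gamma$.
\emph{(iii)} On $\cD=\{\bA\}$, independent attention with a constant interior $\gamma$ is separating and has one type.
\end{proposition}

\begin{proof}
For (i), note that $F_n(B,\{a\})>1/2$ if and only if $a\in B$. For (ii), let $B\ne B'$ and choose $A\in\cD$ with $B\cap A\ne B'\cap A$. The equation $F_n(B,A)=F_n(B',A)$ confines $\mu$ to a proper hyperplane section of the simplex. Under independence it confines $\log\omega$ to a hyperplane. There are only countably many such equations. Part (iii) is immediate from \eqref{prod}.
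\end{proof}

Fix a separating law $\mu$. The following axioms refer to $\mu$ and to the data, but not to any ranking.

\begin{axiom}[Attribution (\textbf{AT})]
For every menu $S$ and $x\in S$, there is $B\subseteq\bA$ with $p(x,S)=F_{|S|}(B)$, where $B=\bA$ if $|S|=1$.
\end{axiom}

AT restricts the values that a single observation can take. By separation, the number $k_t(x,S):=|B\cap t|$ does not depend on the choice of $B$. It is the number of attributes of type $t$ that are revealed to favour $x$ in $S$.

\begin{axiom}[Exhaustion (\textbf{EX})]
For every type $t$ and menu $S$, $\sum_{x\in S}k_t(x,S)=|t|$.
\end{axiom}

EX says that each attribute is accounted for exactly once within a menu. The last axiom links different menus. For a function $k$ and a finite set $U\subseteq\bX\setminus S$, let
\[
\Delta_Uk(x,S)=\sum_{V\subseteq U}(-1)^{|V|}k(x,S\cup V).
\]

\begin{axiom}[Bounded Regularity (\textbf{BR})]
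For every type $t$, menu $S$, $x\in S$ and $U\subseteq\bX\setminus S$ with $1\le|U|\le|t|$, we have $\Delta_Uk_t(x,S)\ge0$.
\end{axiom}

For an attribute without a twin, BR says only that $x$ cannot gain its support when a rival is added. Larger types need inequalities of higher order, but the order does not grow with $\bX$.

\subsection{Results on MAR}

\begin{theorem}\label{thm1}
Let $\cD$ be any design and let $\mu$ be an attention law, independent or not, that is separating on $\cD$. An SCR on $\cD$ is a $\mu$-MAR if and only if it satisfies \textbf{AT}, \textbf{EX} and \textbf{BR}.
\end{theorem}

The proof builds the rankings one type at a time. The main step is to show that BR implies the Block--Marschak inequalities of every order. A first violation of high order would force one alternative to hold all the attributes of the type, and EX then rules the violation out. The rankings are obtained by splitting an integer flow into paths. We state this step in a form that is also needed in Section \ref{secT}.

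\begin{lemma}\label{lem}
Let $r,s\ge1$ be integers. For menus with $|S|\ge s$ and $x\in S$, let $k(x,S)$ be non-negative integers with $\sum_{x\in S}k(x,S)=r$. The following are equivalent.
\begin{itemize}
\item[\emph{(a)}] There are $r$ linear orders, not necessarily distinct, such that $k(x,S)$ is always the number of them that rank $x$ first in $S$.
\item[\emph{(b)}] $\Delta_Uk(x,S)\ge0$ whenever $|S|\ge s$ and $1\le|U|\le r$.
\end{itemize}
\end{lemma}

\begin{proof}
Under (a), inclusion--exclusion shows that $\Delta_Uk(x,S)$ counts the orders that rank $x$ first in $S$ and below every member of $U$. This gives (b).

Assume (b). For $y\notin S\cup V$, the definition gives
\begin{equation}\label{rec}
\Delta_{V\cup y}k(x,S)=\Delta_Vk(x,S)-\Delta_Vk(x,S\cup y).
\end{equation}
For $U\ne\emptyset$ we have $\sum_{V\subseteq U}(-1)^{|V|}\sum_{z\in S\cup V}k(z,S\cup V)=0$, since each inner sum is $r$. Separating the terms with $z\in S$ from those with $z\in U$ gives
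\begin{equation}\label{cons}
\sum_{z\in S}\Delta_Uk(z,S)=\sum_{y\in U}\Delta_{U\setminus y}k(y,S\cup y).
\end{equation}

We claim that $\Delta_Uk(x,S)\ge0$ for all $U$. Otherwise take a violation with $j=|U|$ as small as possible. Then $j\ge r+1$ and $\Delta_Uk(x,S)\le-1$. Write $U=\{y_1,\dots,y_j\}$ and $U_i=\{y_1,\dots,y_i\}$. By \eqref{rec} and minimality,
\[
\Delta_{U\setminus y_i}k(x,S\cup y_i)=\Delta_{U\setminus y_i}k(x,S)-\Delta_Uk(x,S)\ge1.
\]
For the same reasons, $\Delta_Vk(x,S\cup y_i)$ is non-increasing in $V\subseteq U\setminus y_i$. Hence $\Delta_{U_{i-1}}k(x,S\cup y_i)\ge1$. Telescoping \eqref{rec},
\[
k(x,S)=\Delta_{U_{j-1}}k(x,S)+\sum_{i=1}^{j-1}\Delta_{U_{i-1}}k(x,S\cup y_i)\ge j-1\ge r.
\]
So $k(z,S)=0$ for all $z\in S\setminus x$. By the inequalities of order one, $k(z,S\cup V)=0$ for these $z$ and all $V$. The left side of \eqref{cons} is therefore $\Delta_Uk(x,S)<0$. The right side is non-negative by minimality. This contradiction proves the claim.

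Suppose that $\bX$ is finite, with $|\bX|\ge s$ to avoid a vacuous case. For $|L|\ge s$ and $x\in L$, place the flow $f(x,L)=\Delta_{\bX\setminus L}k(x,L)$ on an arc from $L$ to $L\setminus x$. These flows are non-negative integers, and the flow out of $\bX$ is $r$. By \eqref{cons}, flow is conserved at every other set of size at least $s$. The flow is therefore a sum of $r$ paths from $\bX$ to sets of size $s-1$.

For each path, rank the alternatives in the order of their removal and put the remaining $s-1$ last, in any order. The result ranks $x$ first in a menu $S$ with $|S|\ge s$ exactly when the path removes $x$ from some $L\supseteq S$. The number of such paths is $\sum_{L\supseteq S}f(x,L)$, which equals $k(x,S)$ by M\"obius inversion.

If $\bX$ is infinite, the $r$-tuples of linear orders form a compact space in the product topology. Each menu imposes a closed condition, and any finitely many of these can be met by the finite case. Hence all can be met.
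\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
\emph{Necessity.} A $\mu$-MAR satisfies AT, and separation gives $k_t(x,S)=|\bA_x(S)\cap t|$. EX follows at once, and BR follows from Lemma \ref{lem}.

\emph{Sufficiency.} For each type $t$, apply Lemma \ref{lem} to $k_t$ with $r=|t|$ and $s=1$. Assign the resulting orders to the members of $t$ in any one-to-one way. Then $\bA_x(S)$ has the same counts as the set $B$ given by AT. Hence $p(x,S)=F_{|S|}(\bA_x(S))$.
\end{proof}

\subsection{Uniqueness of Parameters}

On the complete design the law need not be given in advance. Fix $x_0\in\bX$, put $\pi(A)=p(x_0,\{x_0\},A)$ and $\pi(\emptyset)=1$, and define
\[
\mu_p(R)=\sum_{A\supseteq R}(-1)^{|A\setminus R|}\pi(A).
\]

\begin{corollary}\label{cor}
An SCR $p$ on the complete design is a $\mu$-MAR for some law $\mu$ if and only if $\mu_p$ is an attention law and $p$ satisfies \textbf{AT}, \textbf{EX} and \textbf{BR} for $\mu_p$. The law and the profile are unique. The rule belongs to the class of BBB if and only if, in addition, $\pi(A)=\prod_{a\in A}\pi(\{a\})$ for all $A$.
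\end{corollary}

\begin{proof}
In a $\mu$-MAR, $\pi(A)=\mu\{R:R\supseteq A\}$, so $\mu=\mu_p$ by M\"obius inversion. Now apply Proposition \ref{sep}(i) and Theorem \ref{thm1}. The profile is unique because $x\succ_ay$ if and only if $p(x,\{x,y\},\{a\})>1/2$. The last condition states that the events $\{a\in R\}$ are independent.
\end{proof}

BBB allow infinitely many attributes, of which finitely many are relevant at a time. That case follows by applying the corollary to each finite set of attributes, since uniqueness makes the representations agree.

On other designs, Proposition \ref{sep}(ii) shows that for almost every given law the binary menus determine the profile. Under independence, one suitable menu also reveals the law.

\begin{proposition}\label{split}
Let $\gamma$ and $\gamma'$ be interior. Suppose that a $\gamma$-MAR and a $\gamma'$-MAR agree on a menu $S$ with $|S|>m$, and that $S$ has $m$ winners under the first. Then the attributes of the second can be relabelled, preserving patterns, so that $\gamma'=\gamma$ and the sets $\bA_x(S)$ are the same in both.
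\end{proposition}

\begin{proof}
Each rule has a loser in $S$, so both floors equal the coordinatewise minimum of the vectors $p(x,S)$. The rules therefore have the same $m$ winners. Each winner ranks first on exactly one attribute $a$ of the first rule and one attribute $a'$ of the second. By \eqref{prod}, $a$ and $a'$ have the same pattern and the same odds. Relabel $a'$ as $a$.
\end{proof}

\section{The Latent Multiplicative Attention Rule}\label{secL}

We now suppose that the relevant attributes are fixed and that nothing is known about them, not even their number. Throughout this section, $\bX$ is finite with $N=|\bX|\ge3$. The data are numbers $\rho(x,S)>0$ for $x\in S$, with $\sum_{x\in S}\rho(x,S)\le1$.

\subsection{The rule}

Let $L_a(x)$ consist of $x$ and the alternatives that $\succ_a$ ranks below it.

\begin{definition}[Latent MAR]
The data $\rho$ are a latent MAR if there are a finite non-empty set $\bA$ and a $\gamma$-MAR $p$ on $\{\bA\}$ with $\rho(x,S)=p(x,S,\bA)$ for all $x\in S$. The profile is distinctive if $L_a(x)\ne L_b(x)$ whenever $a\ne b$ and $|L_a(x)|\ge2$.
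\end{definition}

Since $\rho>0$, any such $\gamma$ is interior. We do not assume separation.

Distinctiveness is typical when $N$ is large relative to $m^2$. For a uniformly random order, the pair $(x,L_a(x))$ with $|L_a(x)|=n$ is uniform over $N\binom{N-1}{n-1}$ possibilities. Two independent orders therefore share such a pair for some $n\ge2$ with probability at most
\[
\frac1N\sum_{j=1}^{N-1}\binom{N-1}{j}^{-1}<\frac2N.
\]
So at most a fraction $m(m-1)/N$ of profiles fail to be distinctive.

\subsection{Axiomatic characterization}

\begin{axiom}[Constant Product (\textbf{CP})]
The product $\prod_{x\in S}\rho(x,S)$ depends only on $|S|$.
\end{axiom}

CP says that replacing one alternative by another only moves multiplicative factors around within the menu. Let $\Pi_n$ be the product for menus of size $n$, and put $\phi_n=(\Pi_n/\Pi_1)^{1/(n-1)}$ for $n\ge2$.

We next compute from the data the support that $x$ has in $S$ but in no larger menu. For $n=N,N-1,\dots,2$ in turn, and for $x\in S$ with $|S|=n$, put
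\[
e(x,S)=\frac{\rho(x,S)}{\phi_n\displaystyle\prod_{L\supsetneq S:\ (x,L)\text{ pivotal}}\big[(n-1)\,w(x,L)\big]}.
\]
Call $(x,S)$ \emph{pivotal} if $e(x,S)\ne1$, and in that case define its \emph{revealed odds} as $w(x,S)=e(x,S)/(n-1)$.

\begin{axiom}[Succession (\textbf{SU})]
For every menu with $2\le|S|<N$, the revealed odds of the pivotal pairs $(x,S)$, $x\in S$, form the same multiset as those of the pivotal pairs $(y,S\cup y)$, $y\notin S$.
\end{axiom}

SU says that when a pivotal alternative is removed, its odds pass intact to one successor.

\begin{axiom}[Calibration (\textbf{CA})]
Every pivotal pair $(x,\bX)$ has $w(x,\bX)>1$, and
\[
\Pi_1=\prod_{x:\ (x,\bX)\text{ pivotal}}\frac{w(x,\bX)}{1+w(x,\bX)}.
\]
\end{axiom}

CA requires the odds revealed in the largest menu to predict how often a lone alternative is accepted.

\begin{theorem}\label{thm2}
Let $3\le|\bX|<\infty$ and $\rho>0$. Then $\rho$ is a latent MAR with a distinctive profile if and only if it satisfies \textbf{CP}, \textbf{SU} and \textbf{CA}.
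\end{theorem}

The pivotal pairs turn out to be the pairs $(x,L_a(x))$. SU links them into chains, and each chain is one attribute. CP and CA then force $\phi_n$ to be the floor.

\begin{proof}
\emph{Necessity.} Take any latent MAR, with $m$ attributes. The sets $\bA_x(S)$, $x\in S$, partition $\bA$. So \eqref{prod} gives, for $|S|=n\ge2$,
\[
\prod_{x\in S}\rho(x,S)=F_n(\emptyset,\bA)^{n-1}\prod_a\gamma(a).
\]
Also $\rho(x,\{x\})=\prod_a\gamma(a)$. Thus CP holds, and
\begin{equation}\label{floor}
\phi_n=(n-1)^{-m}\prod_a(1-\gamma(a)).
\end{equation}
Consider the following statement.
\begin{quote}
$(H_n)$: A pair $(x,S)$ with $|S|=n$ is pivotal if and only if $S=L_a(x)$ for some $a$. In that case $a$ is unique and $w(x,S)=\omega(a)$.
\end{quote}
We have $a\in\bA_x(S)$ if and only if $L_a(x)\supseteq S$. So if $(H_j)$ holds for all $j>n$, then \eqref{prod} gives
\begin{equation}\label{res}
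e(x,S)=\prod_{a:\ L_a(x)=S}\big[(n-1)\omega(a)\big]\qquad\text{for }|S|=n.
\end{equation}
Each factor exceeds one, and for a distinctive profile there is at most one factor. Hence $(H_n)$ holds for all $n\ge2$ by downward induction. CA follows from $(H_N)$. Both multisets in SU list the odds of the attributes whose $|S|$ lowest alternatives form $S$, so SU holds.

\emph{Sufficiency.} Let $m$ be the number of pivotal pairs $(x,\bX)$. If $m=0$, then $\Pi_1=1$ by CA and $\rho(x,\bX)=\phi_N$ for all $x$. Then $\phi_N^N=\Pi_N=\phi_N^{N-1}$, so $\rho(x,\bX)=1$ for all $x$, which is impossible. Hence $m\ge1$.

At each menu $S$ with $2\le|S|<N$, use SU to choose a bijection from the pivotal pairs $(y,S\cup y)$ to the pivotal pairs $(x,S)$ that preserves revealed odds. These bijections partition all pivotal pairs into $m$ chains of the form
\[
(x_1,\bX),\ (x_2,\bX\setminus x_1),\ \dots,\ (x_{N-1},\{x_{N-1},x_N\}).
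\]
Make each chain an attribute $a$, with $x_1\succ_a\dots\succ_ax_N$. Let $\omega(a)$ be the common odds along the chain, and put $\gamma(a)=\omega(a)/(1+\omega(a))$. By CA, $\gamma$ is interior. The chains are disjoint, so the profile is distinctive.

The definition of $e$ now gives, for $|S|=n\ge2$,
\[
\rho(x,S)=\phi_n\prod_{L\supseteq S:\ (x,L)\text{ pivotal}}\big[(n-1)w(x,L)\big]
=\phi_n\prod_{a\in\bA_x(S)}\big[(n-1)\omega(a)\big].
\]
Multiplying over $x\in S$ yields $\Pi_1\phi_n^{n-1}=\Pi_n=\phi_n^n(n-1)^m\prod_a\omega(a)$. Since $\Pi_1=\prod_a\gamma(a)$ by CA, this is \eqref{floor}. So $\rho$ agrees with \eqref{prod} on menus of size at least two. On singletons, $\rho(x,\{x\})=\Pi_1=\prod_a\gamma(a)$, as required.
\end{proof}

\subsection{Uniqueness of Parameters}

\begin{proposition}
Let $\rho$ satisfy the assumptions and axioms of Theorem \ref{thm2}. All its latent MAR representations are distinctive, and all have the same number of attributes and the same multiset of attention probabilities. If these probabilities are pairwise distinct, the representation is unique up to the names of the attributes.
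\end{proposition}

\begin{proof}
By \eqref{floor}, every representation has $m=\log_2(\phi_2/\phi_3)$ attributes. By the proof of Theorem \ref{thm2}, there are exactly $m$ pivotal pairs of each size $n\ge2$.

Take any representation, and suppose that it satisfies $(H_j)$ for all $j>n$. By \eqref{res}, each pivotal pair of size $n$ equals $(x,L_a(x))$ for at least one attribute $a$. Each of the $m$ attributes supplies exactly one pair of size $n$. The correspondence is therefore a bijection, and $(H_n)$ holds. So the representation is distinctive, its odds are the revealed odds at $\bX$, and its orders are chains as above. If the odds are distinct, the bijections in SU are unique, and hence so are the chains.
\end{proof}

\begin{remark}\rm
If attributes are unobserved and attention may also be dependent, relative choice probabilities are unrestricted. Take any $\rho$, and introduce one attribute for each linear order on $\bX$. The sets $\bA_x(S)$ with $|S|\ge2$ are then distinct proper subsets of $\bA$. Give $\bA_x(S)$ the mass $\varepsilon\rho(x,S)(|S|-1)^{|\bA\setminus\bA_x(S)|}$, and give the remaining mass to $\bA$. For small $\varepsilon>0$ this is an attention law, and it yields $p(x,S,\bA)=\varepsilon\rho(x,S)$ whenever $|S|\ge2$. This is why the present section keeps independence.
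\end{remark}

\section{Finite Testability and When It Fails}\label{secT}

Each instance of an axiom in Theorem \ref{thm1} involves at most $2^m$ menus, however large $\bX$ is. Theorem \ref{thm2} avoids separation, but its recursion uses an unbounded number of menus. We now determine when a bound is possible. In this section $\bA$ and $\cD$ are fixed, attention is independent, and $G$ is a non-empty set of interior vectors $\gamma$. A rule \emph{reproduces} a family of menus if it agrees with the data $p$ on those menus.

\begin{definition}[Finite Testability]
$G$ is finitely testable on $\cD$ if there is an integer $h$ with the following property, for every $\bX$ and every SCR $p$ on $\cD$. If each family of at most $h$ menus is reproduced by some $\gamma$-MAR with $\gamma\in G$, then $p$ is a $\gamma$-MAR for some $\gamma\in G$.
\end{definition}

Both $\gamma$ and the profile may vary with the family. Any characterization by conditions on at most $h$ menus at a time implies this property. Conversely, the property is itself such a characterization.

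Call $B,B'\subseteq\bA$ \emph{balanced} if
\[
|B\cap A|=|B'\cap A|\quad\text{and}\quad\prod_{a\in B\cap A}\omega(a)=\prod_{a\in B'\cap A}\omega(a)\qquad\text{for all }A\in\cD.
\]
By \eqref{prod}, balanced sets satisfy $F_n(B)=F_n(B')$ for all $n\ge2$. Conversely, equality for two different values of $n\ge2$ implies that the sets are balanced.

\begin{definition}[Resonance]
An interior $\gamma$ is resonant on $\cD$ if some two balanced sets have different counts.
\end{definition}

For example, the odds $2,6,3,4$ are resonant on $\{\bA\}$, because $2\cdot6=3\cdot4$. A separating $\gamma$ is not resonant, so resonant vectors form a null set on every design.

\subsection{The characterization}

\begin{theorem}\label{thm3}
A non-empty set $G\subseteq(1/2,1)^{\bA}$ is finitely testable on $\cD$ if and only if no member of $G$ is resonant on $\cD$. In that case $h$ can be chosen to depend only on $m$.
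\end{theorem}

Without resonance, deleting a loser from a large menu shows the same attributes at two menu sizes, and this reveals the counts. Lemma \ref{lem} then gives the rankings except for their lowest positions, which involve boundedly many alternatives. With resonance, two groups of attributes can trade places unnoticed. We use this to build a long chain of menus whose two ends are inconsistent.

\begin{proof}
\emph{Sufficiency, Step 1: a fixed $\gamma$.} Let $\gamma$ be non-resonant and put $h_0=2^{(m+1)^2}$. Suppose that each family of at most $h_0$ menus is reproduced by a $\gamma$-MAR. We show that $p$ is a $\gamma$-MAR. By compactness, as in Lemma \ref{lem}, we may take $\bX$ finite. We may also take $|\bX|>(m+1)^2$, since otherwise there are fewer than $h_0$ menus.

Call a menu $S$ \emph{large} if $|S|\ge m+2$. Some $z\in S$ is then at the floor. Fix one, and put $S^-=S\setminus z$. In any $\gamma$-MAR that reproduces $S$ and $S^-$, the alternative $z$ is a loser in $S$, so $\bA_x(S)=\bA_x(S^-)$ for $x\ne z$. The sets $\bA_x(S)$ given by any two such rules are therefore balanced. By non-resonance they have the same counts, which we denote by $k_t(x,S)$.

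These counts sum to $|t|$ over $x\in S$. An inequality $\Delta_Uk_t(x,S)\ge0$ with $S$ large and $|U|\le|t|$ involves at most $2^m$ large menus. These menus and their companions are reproduced by a single $\gamma$-MAR, so the inequality holds. Lemma \ref{lem}, with $s=m+2$, gives a profile $\succ$ that has the counts $k_t$ on all large menus. This profile therefore reproduces all large menus.

Let $M_a$ be the set of the $m+1$ lowest alternatives under $\succ_a$, and let $Y_0=\bigcup_aM_a$. Take any $Y$ with $Y_0\subseteq Y\subseteq\bX$ and $|Y|\le(m+1)^2$. Some profile $\succ^Y$ on $Y$ reproduces all menus within $Y$, and so has the counts $k_t$ on the large ones. For large $L\subseteq Y$ and $x\in L$, the number of attributes of type $t$ for which $L$ is the lower contour set of $x$ in $Y$ is $\Delta_{Y\setminus L}k_t(x,L)$. This holds under both $\succ$ and $\succ^Y$, and it has two consequences.
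\begin{itemize}
\item[(i)] After relabelling twins, the $m+1$ lowest alternatives under $\succ_a^Y$ form $M_a$, for every $a$. This is trivial if $|Y|=m+1$. Otherwise, the number of attributes of type $t$ with a given lowest set $M$ is the sum of the numbers above over the pairs $(y,M\cup y)$, $y\in Y\setminus M$.
\item[(ii)] For $x\in S\subseteq Y$, the number of $a\in t$ such that $x$ ranks first in $S$ and $S\not\subseteq M_a$ is the same under both profiles. It is the sum of the numbers above over the pairs $(x,L)$ with $L$ large and $S\subseteq L\subseteq Y$.
\end{itemize}

Define $\succ^*_a$ from $\succ_a$ by reordering $M_a$ according to $\succ_a^{Y_0}$. This leaves the top of $S$ unchanged whenever $S\not\subseteq M_a$. In particular, $\succ^*$ reproduces the large menus. For $S\subseteq Y_0$, it has the same counts as $\succ^{Y_0}$: the attributes with $S\subseteq M_a$ agree by construction, and the others are covered by (ii). For any remaining menu $S$, we have $|S|\le m+1$ and $S\not\subseteq M_a$ for all $a$. Then (ii), with $Y=Y_0\cup S$, shows that $\succ^*$ has the same counts on $S$ as $\succ^Y$. So $\succ^*$ reproduces every menu.

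\emph{Sufficiency, Step 2: a common $\gamma$.} We use the dimension argument behind the Helly-type theorem for hypersurfaces; see \citet{DF}. Put $\delta=2m\cdot m^{mh_0}$ and $h=h_0\binom{\delta+m}{m}$. Suppose that each family of at most $h$ menus is reproduced with some $\gamma\in G$.

If $|S|\le m$, let $W(S)=S$. Otherwise let $W(S)$ be the set of $x\in S$ for which $p(x,S)$ differs from the coordinatewise minimum over $S$. In the second case, $W(S)$ is the set of winners of every interior $\gamma$-MAR that reproduces $S$. In both cases $|W(S)|\le m$.

Let $\cC$ be a family of at most $h_0$ menus. An \emph{assignment} names a top in $W(S)$ for each $S\in\cC$ and each attribute, in a way that some profile realizes. There are at most $m^{mh_0}$ assignments. For each of them, sum the squared differences between the observed and predicted probabilities on $\cC$. This sum is a polynomial in $\gamma$ of degree at most $2m$. Let $P_\cC$ be the product of these polynomials. It has degree at most $\delta$, and an interior $\gamma$ can reproduce $\cC$ if and only if $P_\cC(\gamma)=0$.

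The span of all the $P_\cC$ is spanned by at most $\binom{\delta+m}{m}$ of them. The corresponding families contain at most $h$ menus in total, so these polynomials have a common zero $\gamma\in G$. Every $P_\cC$ then vanishes at $\gamma$, and Step 1 applies.

\emph{Necessity, Step 1: the data.} Let $\gamma\in G$ be resonant, and take balanced sets $B,B'$ with different counts. Delete their common members. Then delete pairs of twins, one from each set, for as long as possible. The sets remain balanced with different counts, so both are non-empty. They are now disjoint, and no member of $B$ has a twin in $B'$. Put $H=B\cup B'$.

Choose a pattern that is minimal under inclusion among the patterns of members of $H$. Among the members of $H$ with this pattern, let $B_0$ consist of those with the largest odds. They are all twins, so we may assume that $B_0\subseteq B$. We note that
\begin{equation}\label{rigid}
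\text{if $E\subseteq H$ and $B_0$ are balanced, then $E=B_0$.}
\end{equation}
Indeed, the pattern of each member of $E$ is contained in the chosen pattern, and so equals it. Hence $|E|=|B_0|$. Equality of the products then forces each member of $E$ to have the largest odds.

Given $h$, choose $q\ge2$ with $2q-2>h$. Let $\bX$ consist of $K=\{v_a:a\in\bA\}$, the integers $1,\dots,2q+1$, and two more alternatives $c$ and $o$. Define \emph{base orders}, from best to worst, by
\begin{align*}
a\in H:&\qquad v_a,\ \ K\setminus v_a,\ \ 1,2,\dots,2q+1,\ \ c,\ \ o;\\
a\notin H:&\qquad c,\ \ v_a,\ \ K\setminus v_a,\ \ 1,2,\dots,2q+1,\ \ o.
\end{align*}
The order within $K\setminus v_a$ is arbitrary.

Let $\beta=(B_1,\dots,B_{2q})$ be a sequence of subsets of $H$. In each menu $S$, let attribute $a$ select its base top, with one exception: if that top is $i\le2q$, $i+1\in S$ and $a\in B_i$, then $a$ selects $i+1$. Let $p_\beta(x,S)$ be $F_{|S|}$ evaluated at the set of attributes that select $x$. This is an SCR. If consecutive sets $B_i$ are disjoint, it is a $\gamma$-MAR, whose profile exchanges $i$ and $i+1$ in the base order of each $a\in B_i$.

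Our data are $p=p_\beta$, with $B_1=B_{2q}=B_0$ and $B_i=B$ for $1<i<2q$.

\emph{Necessity, Step 2: every $h$ menus can be reproduced.} Say that $S$ \emph{uses} $i$ if $S\cap K=\emptyset$, the smallest integer in $S$ is $i$, and $i+1\in S$. A menu uses at most one index, and its probabilities depend on $B_i$ only if it uses $i$. In that case $i+1$ is selected by $B_i$. The alternative $i$ is selected by $H\setminus B_i$ if $c\in S$, and by $\bA\setminus B_i$ otherwise. Since $B$ and $B'$ are balanced, replacing $B_i=B$ by $B'$ changes no probability.

Given at most $h$ menus, choose $j$ with $1<j<2q$ that none of them uses, and replace $B_j$ by $\emptyset$. Replace $B_i$ by $B'$ for even $i$ with $1<i<j$, and for odd $i$ with $j<i<2q$. The given menus keep their probabilities, and consecutive sets are now disjoint. So a $\gamma$-MAR reproduces these menus.

\emph{Necessity, Step 3: no rule reproduces all menus.} Suppose that $p$ is a $\gamma'$-MAR for some interior $\gamma'$. Apply Proposition \ref{split} to the menu $K\cup o$ and the $\gamma$-MAR given by the base orders. We may then assume that $\gamma'=\gamma$, and that $v_a$ ranks first in $K\cup o$ on $a$ alone. In the menu $\bX$, only $c$ and the $v_a$ with $a\in H$ can be above the floor. Hence $c$ ranks first in $\bX$ on every attribute outside $H$.

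Let $E_i$ be the set of attributes on which $i+1$ ranks first in $\{c,i,i+1\}$. Then $E_i\subseteq H$. In $\{c,i,i+1,o\}$ the alternative $o$ is at the floor, so $i+1$ again ranks first exactly on $E_i$. Thus $F_n(E_i)=F_n(B_i)$ for $n=3,4$, and $E_i$ and $B_i$ are balanced. By \eqref{rigid}, $E_1=E_{2q}=B_0$.

An attribute in $E_i\cap E_{i+1}$ would rank $i+2$ first in $\{c,i,i+2\}$, where $i+2$ is at the floor. So $E_i\cap E_{i+1}=\emptyset$. For $2\le i\le2q-2$, the set $E_i\cup E_{i+1}\subseteq H$ meets each $A\in\cD$ in $2|B\cap A|=|H\cap A|$ attributes. It therefore equals $H$. It follows that
\[
B_0=E_1\subseteq H\setminus E_2=E_3=E_5=\dots=E_{2q-1}.
\]
But $E_{2q-1}$ is disjoint from $E_{2q}=B_0\ne\emptyset$, a contradiction. Since $h$ was arbitrary, $G$ is not finitely testable.
\end{proof}

\subsection{The smallest design}\label{secD}

Call a design \emph{adequate} if the whole set $(1/2,1)^{\bA}$ is finitely testable on it. Let $d(m)$ be the least number of sets in an adequate design on $m$ attributes.

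\begin{theorem}\label{thm4}
The design $\{\bA\}$ is adequate if and only if $m\le3$. As $m\to\infty$,
\[
d(m)=(2+o(1))\frac{m}{\log_2m}.
\]
\end{theorem}

We use the following known result. A family of subsets of an $m$-element set is \emph{determining} if every subset $B$ is determined by the numbers $|B\cap A|$, as $A$ runs over the family. The least size $g(m)$ of a determining family is $(2+o(1))m/\log_2m$. The lower bound is in \citet{ER}, and the upper bound in \citet{Lindstrom} and \citet{CM}. We show that a determining design is adequate, and that a smallest adequate design is determining on all but $o(m)$ attributes.

\begin{proof}
By Theorem \ref{thm3}, a design is adequate if and only if no interior $\gamma$ is resonant on it.

On $\{\bA\}$, the deletions in the proof of Theorem \ref{thm3} turn a resonance into two disjoint non-empty sets of equal size, with equal products of odds and no odds in common. Each set must have at least two members, so $m\ge4$. Conversely, on any design, four attributes with the same pattern produce a resonance when given the odds $2,6,3,4$. This proves the first statement.

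A smallest determining family is a design, and balanced sets are equal on it. Hence $d(m)\le g(m)$.

Now let $\cD$ be adequate, with $d=d(m)$ members. As just noted, each pattern belongs to at most three attributes. Regard patterns as vectors in $\{0,1\}^{\cD}$, and let $u_1,\dots,u_\ell$ be the patterns that belong to more than one attribute. We claim that they are linearly independent. Suppose instead that $\sum_j\lambda_ju_j=0$ with $\lambda\ne0$. Choose distinct attributes $a_j,b_j$ with pattern $u_j$, and odds above one with $\log\omega(a_j)-\log\omega(b_j)=\lambda_j$. Then $\{a_1,\dots,a_\ell\}$ and $\{b_1,\dots,b_\ell\}$ are balanced and have different counts, a contradiction. So $\ell\le d$, and the number $m'$ of distinct patterns is at least $m-2d$.

Choose one attribute with each pattern. The traces of $\cD$ on these $m'$ attributes form a determining family. Otherwise two different subsets of them would be balanced under a constant $\gamma$, and they would have different counts. Hence $d\ge g(m')$. Since $d\le g(m)=o(m)$, we have $m'=(1-o(1))m$, and the lower bound follows.
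\end{proof}

\section{Conclusion}\label{secC}

Testing multiplicative attention does not require the analyst to isolate each attribute. A given separating law can be tested on any design, and on the complete design the law may be unknown and dependent. With independent attention, positive probabilities and distinctive rankings of a finite set of at least three alternatives, ordinary menu data reveal the number of attributes and the attention each receives. For independent attention with interior probabilities, resonance is the only obstacle to testing the rule on a bounded number of menus at a time.

Some questions remain open. The bound $h$ in Theorem \ref{thm3} is very large, and we have not tried to reduce it. Sections \ref{secL} and \ref{secT} exclude attributes that are attended to with probability one. It would also be of interest to find the counterpart of resonance for dependent attention.

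\section{Appendix}

AT and CP are needed to state the other axioms in their sections. We show that none of those other axioms is redundant, and that the order in BR is sharp.

\subsection{Independence of the Axioms for MAR}

Take $\cD=\{\bA\}$ and a constant interior $\gamma$, so that there is one type, of size $m$. The SCR with $k(x,\{x\})=m$, and with $k(x,S)=0$ for $|S|\ge2$, satisfies AT and BR but violates EX.

Next let $\bX=\{y_1,\dots,y_m,x,z\}$, and let $\sigma$ be the order $y_1,\dots,y_m,x,z$. Obtain $\sigma_0$ from $\sigma$ by exchanging $x$ and $z$. For $1\le i\le m$, obtain $\sigma_i$ from $\sigma$ by moving $y_i$ to the bottom. Let $k_\tau(v,S)$ be one if the order $\tau$ ranks $v$ first in $S$, and zero otherwise. Put
\[
k=\sum_{i=0}^mk_{\sigma_i}-k_\sigma .
\]
This function sums to $m$ on each menu.

If $S\cup U\ne\bX$, then $\sigma$ agrees with some $\sigma_i$ on $S\cup U$, so $\Delta_Uk(v,S)\ge0$. If $S\cup U=\bX$ and $|U|<m$, then $\sigma$ and $\sigma_0$ contribute equally, because they agree in their first $m$ positions. Again $\Delta_Uk(v,S)\ge0$. Both cases include $U=\emptyset$, so $k\ge0$.

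The SCR with counts $k$ therefore satisfies AT, EX and every inequality of BR with $|U|<m$. However,
\[
\Delta_{\{y_1,\dots,y_m\}}k(x,\{x,z\})=-1,
\]
so it is not a $\gamma$-MAR. Hence the bound $|U|\le|t|$ in BR cannot be lowered.

\subsection{Independence of the Axioms for Latent MAR}

Halve every probability in Example \ref{eg}. CP still holds, each $\phi_n$ is halved, and all revealed odds are unchanged. So SU holds, but CA fails because $\Pi_1$ has changed.

Alternatively, exchange the two probabilities on the menu $\{x,z\}$ in Example \ref{eg}. CP and CA are unaffected. The pair $(x,\{x,z\})$ is now pivotal, with $e(x,\{x,z\})=3/2$, while $(y,\bX)$ is not pivotal. So SU fails.

\end{document}
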